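\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\con}{\mathbf{C}}
\newcommand{\aff}{\mathcal{A}}
\newcommand{\var}{\mathrm{var}\,}
\newcommand{\qed}{\hfill $\Box$\medskip}

\title{Averaging across a sparse cut by a fractional moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Narayanan's bound for non-convex gossip on an
$n$-vertex graph cut into two connected parts of sizes $n_1\le n_2$.
The original statement needs two corrections, and we prove that it is
false without either one. The coefficient $n_1$ of the non-convex update
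should be $n_1n_2/n$, and the bound needs an additive constant. With these
corrections the averaging time is $O(1+\tau\log n)$ for every such graph,
where $\tau$ is the sum of the averaging times of the two parts. The same
proof covers the original coefficient when $n_1/n_2\le n^{-\epsilon}$, with
constants depending on $\epsilon$. It consists of a two-term recurrence
for a moment of order $1/\log_2 n$, followed by Markov's inequality.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a graph on $n\ge3$ vertices whose edges carry independent
Poisson clocks of rate $1$. Vertex $i$ holds a real number $x_i(t)$ at time
$t$, and we write $X(t)=(x_i(t))_{i\in V}$. When an edge ticks, its
endpoints may change their values while keeping their sum. The aim is to
bring every value close to the average $x_{av}$.

Convex updates are the standard choice \cite{BT,Boyd}. Their behavior at a
bottleneck is studied, for instance, in \cite{Can,MSW}. Non-convex updates
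appear in second order load balancing \cite{MGS} and in geographic gossip
\cite{N07}. Narayanan \cite{N08} proposed to overcome a sparse cut by an
occasional, strongly amplified update along one of its edges. His analysis,
the only one we know, passes from tail estimates to the norms of random
operators. It then couples the logarithms of these norms to a biased random
walk by stochastic dominance, and applies a sub-Gaussian bound to the walk.

We replace these steps by a recurrence for $\E\|X\|^p$ with $p=1/\log_2n$.
The $p$-th power of a norm still obeys the triangle inequality, and an
update that stretches the norm by $n$ only doubles its $p$-th power. The
algorithm, and the splitting of the state into two means and the
fluctuations around them, come from \cite{N08}. Bounding averaging times by
a moment and Markov's inequality follows \cite{Boyd}, and small moments are
a classical tool in the stability theory of random linear systems
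\cite{Arnold,FLF}. No result of these papers is assumed.

\begin{defn}
Put $\var X(t)=\frac1n\sum_i(x_i(t)-x_{av})^2$. The averaging time of an
algorithm is
$$T_{av}=\sup_{x\in\R^V}\ \inf\Big\{t\ge0:\ \p\big[\exists\, T>t,\
\var X(T)>e^{-2}\,\var X(0)\ \big|\ X(0)=x\big]<\tfrac1e\Big\}.$$
\end{defn}

\begin{notation}
The set $V$ is split into two sides $V_1,V_2$ of sizes $n_1\le n_2$, which
induce connected graphs $G_1,G_2$. The set $E_{12}$ of edges between the
sides is nonempty, and all other edges are called internal. The means of the
values on the two sides are $\mu_1,\mu_2$. The vanilla algorithm gives both
endpoints of a ticking edge the mean of their values. Its averaging time on
$G_i$ is $T_{van}(G_i)$, which is $0$ for a single vertex. We put
$$\tau=T_{van}(G_1)+T_{van}(G_2)\in(0,\infty),\qquad
h=\frac{n_1n_2}{n}\in\Big[\frac{n_1}2,\,n_1\Big].$$
\end{notation}

\begin{defn}
The class $\con$ consists of the algorithms whose updates all have the form
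$(x_i,x_j)\mapsto(\alpha x_i+(1-\alpha)x_j,\ \alpha x_j+(1-\alpha)x_i)$
with $\alpha\in[0,1]$.
\end{defn}

\begin{theorem}[\cite{N08}]\label{t:convex}
Every algorithm in $\con$ has $T_{av}\ge n_1/(8|E_{12}|)$.
\end{theorem}

The algorithm $\aff_g$, described below, has a gain $g$ and a period
$m=\lceil C\tau\ln n\rceil$, where $C$ is a constant. The main result is the
following.

\begin{theorem}\label{t:main}
The averaging time of $\aff_g$ is
$$O(m)=O\big(1+(T_{van}(G_1)+T_{van}(G_2))\log n\big)$$
in each of the following cases.
\begin{enumerate}
\item[(a)] $g=n_1n_2/n$ and $C\ge250$. The graph and the cut are arbitrary,
and the constant in $O(m)$ is absolute.
\item[(b)] $g=n_1$, $n_1/n_2\le n^{-\epsilon}$ and $C\ge1000/\epsilon$, where
$0<\epsilon\le1$. The constant in $O(m)$ depends only on $\epsilon$.
\end{enumerate}
\end{theorem}

For two cliques of size $n/2$ joined by an edge, convex algorithms thus need
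time $\Omega(n)$, whereas $\aff_h$ needs time $O(1)$, since here
$\tau\le24/n$ (see Section~\ref{s:need}).

Theorem 2 of \cite{N08} is printed with $g=n_1$ for all cuts and without the
additive $1$. In that form it is false. Its proof uses the property that a
non-convex update equalizes the two means when each side is constant, and
this holds only for $g=h$. The additive $1$ matters only when
$\tau\log n\to0$. The next theorem shows that the differences between the
printed statement and Theorem~\ref{t:main} are forced. It plays no part in
the proof of Theorem~\ref{t:main}.

\begin{theorem}\label{t:need}
\begin{enumerate}
\item[(a)] Every $\aff_g$ has $T_{av}\ge1$, although $\tau\ln n\to0$ for two
equal cliques joined by an edge.
\item[(b)] On a path with an even number of vertices, cut in the middle,
$\aff_{n_1}$ has $T_{av}=\infty$ for every $C>0$.
\item[(c)] Fix $C\ge250$. Along any sequence of graphs with $n\to\infty$,
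$\tau\ge1$ and $n_1/n_2=n^{-o(1)}$, the algorithm $\aff_{n_1}$ has
$T_{av}/m\to\infty$.
\end{enumerate}
\end{theorem}

\subsection{Algorithm $\aff_g$}

Fix an edge $e_c=(a,b)$ with $a\in V_1$ and $b\in V_2$, and a gain
$0<g\le n_1$.
\begin{itemize}
\item An internal edge performs the vanilla update at each of its ticks.
\item At its $k$-th tick, if $k\equiv-1 \pmod m$, the edge $e_c$ performs the
\emph{transfer}
$$(x_a,x_b)\ \mapsto\ \big(x_a-g(x_a-x_b),\ x_b+g(x_a-x_b)\big).$$
\item All remaining ticks are ignored.
\end{itemize}

\section{Limits of convex updates}

For completeness we prove Theorem~\ref{t:convex}, by the argument of
\cite{N08}. Replacing each value by the mean of its side cannot increase the
variance, so
\begin{equation}\label{e:var}
n\,\var X\ \ge\ h\,(\mu_1-\mu_2)^2,
\end{equation}
with equality when each side is constant. Start from $1$ on $V_1$ and $0$ on
$V_2$. All values stay in $[0,1]$, so a tick in $E_{12}$ changes
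$\mu_1-\mu_2$ by at most $1/n_1+1/n_2=1/h$. Other ticks do not change it.

By time $t=h/(4|E_{12}|)$ the expected number of ticks in $E_{12}$ is $h/4$.
With probability at least $1/2$ there are fewer than $h/2$ of them, and then
(\ref{e:var}) gives $\var X(t)>\frac14\var X(0)$. Hence
$T_{av}\ge t\ge n_1/(8|E_{12}|)$. \qed

\section{Using non-convex updates}

\subsection{Analysis}

We prove Theorem~\ref{t:main}. The updates are linear and fix constant
vectors, so we may assume that $x_{av}=0$ and $\|X(0)\|=1$ in the Euclidean
norm. All vectors in this subsection have sum zero. Let $P$ be the orthogonal
projection that replaces each value by the mean of its side, and let $Q=I-P$.
Internal updates preserve $PX$ and increase neither $\|X\|$ nor $\|QX\|$.

Let $J$ be the matrix of the transfer. It is symmetric with eigenvalues $1$
and $1-2g$. If each side is constant, the transfer moves the amount
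$g(\mu_1-\mu_2)$ across the cut, and so multiplies $\mu_1-\mu_2$ by
$1-g/n_1-g/n_2$. Therefore
\begin{equation}\label{e:J}
\|J\|\le n,\qquad PJP=\theta P,\qquad\text{where }\theta=1-g/h.
\end{equation}
In case (a) we have $\theta=0$, and in case (b) we have $\theta=-n_1/n_2$.

Let $T_1<T_2<\cdots$ be the times of the transfers. Let $Z_k$ and $Y_k=JZ_k$
be the states just before and just after $T_k$, and put $T_0=0$ and
$Y_0=Z_0=X(0)$. For $k\ge1$ we have $PZ_{k+1}=PJZ_k$, so (\ref{e:J}) gives
\begin{equation}\label{e:id}
Z_{k+1}=\theta PZ_k+PJ\,QZ_k+QZ_{k+1}.
\end{equation}
The last two terms involve only the fluctuations left at the end of a
period, and these are small.

\begin{lemma}\label{l:mix}
For $0<p\le1$ and $k\ge1$,
$$\E\big[\|QZ_k\|^p\ \big|\ Y_{k-1}\big]\le\delta_p\,\|Y_{k-1}\|^p,
\qquad\text{where }\
\delta_p=2\Big(1+\frac{p}{6\tau}\Big)^{-\lceil m/2\rceil}.$$
\end{lemma}

\noindent\emph{Proof.}
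Let $U(t)$ be the state obtained from a vector $y$ by internal updates alone.
The variance within $G_i$ never increases, and $2\tau>T_{van}(G_i)$. So from
any state, running for time $2\tau$ multiplies this variance in expectation
by at most $e^{-2}+e^{-1}<e^{-2/3}$. Summing over the sides and iterating
gives $\E\|QU(t)\|^2\le e^{-\frac23\lfloor t/(2\tau)\rfloor}\|y\|^2$. By
Jensen's inequality,
$$\E\|QU(t)\|^p\le 2e^{-pt/(6\tau)}\|y\|^p .$$
The length $L=T_k-T_{k-1}$ is independent of $Y_{k-1}$ and of the internal
clocks, so we may apply this with $y=Y_{k-1}$ and $t=L$. Finally, $L$ is a
sum of $\ell\ge\lceil m/2\rceil$ independent exponentials of mean $1$:
$\ell=\max(m-1,1)$ if $k=1$, and $\ell=m$ otherwise. The lemma follows from
$\E e^{-sL}=(1+s)^{-\ell}$. \qed

Now take $p=1/\log_2n$, so that $n^p=2$, and put $z_k=\E\|Z_k\|^p$. By
Bernoulli's inequality,
$$\delta_p\le\frac{24\tau}{pm}\le\frac{24}{C\ln2}\le\frac{35}{C}.$$
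By (\ref{e:J}) we have $\E\|Y_k\|^p\le2z_k$, and then Lemma~\ref{l:mix} gives
$\E\|QZ_k\|^p\le2\delta_pz_{k-1}$. Applying
$\|u+v\|^p\le\|u\|^p+\|v\|^p$ to (\ref{e:id}), we obtain
\begin{equation}\label{e:rec}
z_{k+1}\ \le\ |\theta|^pz_k+4\delta_pz_{k-1}+2\delta_pz_k
\ \le\ \Big(|\theta|^p+\frac{210}{C}\Big)\max(z_k,z_{k-1}).
\end{equation}
The factor in parentheses is at most $q^2<1$, where $q^2=0.84$ in case (a).
In case (b) we can take $q^2=1-\epsilon/4$, because
$|\theta|^p\le2^{-\epsilon}\le1-\epsilon/2$. Since $z_0,z_1\le1$, induction
gives $z_k\le q^{k-1}$.

The norm does not increase between transfers, and $\E T_K\le Km$. So by
Markov's inequality, for every $K\ge1$,
$$\p\Big[\exists\,T>6Km,\ \|X(T)\|>\tfrac1e\Big]
\le\p[T_K>6Km]+\sum_{k\ge K}\p\Big[\|Y_k\|^p>\tfrac1e\Big]
\le\frac16+\frac{2e\,q^{K-1}}{1-q}.$$
For a suitable $K$ depending only on $q$, the right side is less than $1/e$.
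Hence $T_{av}\le6Km$, which proves Theorem~\ref{t:main}. \qed

\subsection{Need for the corrections}\label{s:need}

We prove the three parts of Theorem~\ref{t:need}.

\medskip\noindent(a)
Start with different constants on the two sides. Nothing changes until $e_c$
ticks, and for $t<1$ it has not ticked by time $t$ with probability
$e^{-t}>1/e$. Thus $T_{av}\ge1$.

On a clique of size $N$, a vanilla update of $(i,j)$ lowers the variance by
$(x_i-x_j)^2/(2N)$. Summing over the edges gives
$\E\,\var X(t)=e^{-Nt/2}\,\var X(0)$. As the variance is nonincreasing,
Markov's inequality yields $T_{van}\le6/N$. For two cliques of size $n/2$ we
get $\tau\le24/n$.

\medskip\noindent(b)
Number the vertices $1,\dots,2N$ along the path, so that $g=N$, and start
from $1$ on $V_1$ and $-1$ on $V_2$. For $1\le j\le N$, let $\alpha_j$ be the
mean of the first $j$ values and $\beta_j$ the mean of the last $j$. Let
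$\mathcal I$ be the closed interval with endpoints $\alpha_N=\mu_1$ and
$\beta_N=\mu_2$. We claim that $\mathcal I$ never shrinks and always contains
every $\alpha_j$ and $\beta_j$. It contains them initially.

Among these numbers, an update of $(j,j+1)$ with $j<N$ changes only
$\alpha_j$. The new value is the convex combination
$\frac{j-1}{2j}\alpha_{j-1}+\frac{j+1}{2j}\alpha_{j+1}$, whose first term is
absent if $j=1$. The other side is symmetric.

A transfer changes only $\alpha_N$ and $\beta_N$. Suppose, by symmetry, that
$\mu_1\ge\mu_2$. From $\alpha_{N-1}\le\mu_1$ and $\beta_{N-1}\ge\mu_2$ we get
$x_N\ge\mu_1$ and $x_{N+1}\le\mu_2$, so $D=x_N-x_{N+1}\ge\mu_1-\mu_2$. The
new means are $\mu_1-D\le\mu_2$ and $\mu_2+D\ge\mu_1$. This proves the claim.

Consequently $|\mu_1-\mu_2|\ge2$ at all times, and (\ref{e:var}) gives
$\var X(t)\ge\var X(0)$ for every $t$.

\medskip\noindent(c)
Fix $K\ge1$; the implied constants below may depend on $K$. Since $\tau\ge1$,
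we have $\ln(1+\frac1{6\tau})\ge\frac1{7\tau}$, so
$\delta_1\le2n^{-C/14}\le n^{-5}$. By Lemma~\ref{l:mix} with $p=1$ and
Markov's inequality, with probability at least $1-K/n$,
$$\|QZ_k\|\le n^{-4}\|Y_{k-1}\|\le n^{-3}\|Z_{k-1}\|
\qquad\text{for }1\le k\le K.$$
Start from a unit vector $x=Px$ of sum zero, so that $Z_1=x$. On the event
above, (\ref{e:id}) and $|\theta|\le1$ give $Z_k=\theta^{k-1}x+O(n^{-2})$ in
norm for $1\le k\le K$, by induction. By the equality case of (\ref{e:var}),
$|x_a-x_b|=h^{-1/2}\ge n_1^{-1/2}$, so $\|Jx\|\ge\sqrt{2n_1}-1$. Since
$|\theta|=n^{-o(1)}$ and $n_1=n^{1-o(1)}$,
$$\|Y_K\|\ \ge\ |\theta|^{K-1}\big(\sqrt{2n_1}-1\big)-O(1/n)\ =\ n^{1/2-o(1)}.$$
Also $m\to\infty$, so $T_K>Km/2$ with probability tending to $1$, by the law
of large numbers. Thus $T_{av}\ge Km/2$ for all large $n$, and $K$ was
arbitrary. \qed

\begin{thebibliography}{9}

\bibitem{Arnold} L.~Arnold. A formula connecting sample and moment stability
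of linear stochastic systems. \emph{SIAM Journal on Applied Mathematics} 44,
1984.

\bibitem{BT} D.~Bertsekas and J.~Tsitsiklis. \emph{Parallel and Distributed
Computation: Numerical Methods}. Prentice-Hall, 1989.

\bibitem{Boyd} S.~Boyd, A.~Ghosh, B.~Prabhakar and D.~Shah. Gossip algorithms:
design, analysis and applications. \emph{Proceedings of IEEE INFOCOM}, 2005.

\bibitem{Can} B.~Can, S.~Soori, N.~S.~Aybat, M.~M.~Dehnavi and
M.~G\"urb\"uzbalaban. Randomized gossiping with effective resistance weights:
performance guarantees and applications. arXiv:1907.13110, 2019.

\bibitem{FLF} Y.~Fang, K.~A.~Loparo and X.~Feng. Almost sure and
$\delta$-moment stability of jump linear systems. \emph{International Journal
of Control} 59, 1994.

\bibitem{MSW} R.~Movassagh, M.~Szegedy and G.~Wang. Repeated averages on
graphs. arXiv:2205.04535, 2022.

\bibitem{MGS} S.~Muthukrishnan, B.~Ghosh and M.~H.~Schultz. First- and
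second-order diffusive methods for rapid, coarse, distributed load balancing.
\emph{Theory of Computing Systems} 31, 1998.

\bibitem{N07} H.~Narayanan. Geographic gossip on geometric random graphs via
affine combinations. \emph{Proceedings of PODC}, 2007. arXiv:cs/0612012.

\bibitem{N08} H.~Narayanan. Distributed averaging in the presence of a sparse
cut. arXiv:0803.3642, 2008.

\end{thebibliography}

\end{document}
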